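# Revisiting Generalization in Learning from Label Proportions via Bag Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a classifier is trained on bags of instances for which only the class frequencies are known. Ma et al. (2026) recently proposed to train it by matching factorial moments, and proved a uniform generalization bound for this objective. Their proof combines McDiarmid's inequality, symmetrization and vector contraction. In this work, we prove the bound with a single induction, which replaces the loss on each bag by a randomly signed prediction at one instance. The induction step is a four-line calculation. The only other tools are two classical scalar inequalities, whose short proofs are included. The argument also gives a stronger result: it removes the factor $\sqrt m$, where $m$ is the bag size, and needs no exchangeability.

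## 1 Introduction

Many learning tasks offer plentiful inputs but only coarse annotations, and weakly supervised learning asks what can be learned from such data (Sugiyama et al., 2022). In learning from label proportions (LLP), the annotation is the vector of class frequencies in a group of instances, called a *bag* (Quadrianto et al., 2009).

Several guarantees for LLP require the grouping to be independent of the data (Busa-Fekete et al., 2023; Chen et al., 2026). Others require independence only across bags. In the latter setting, Yu et al. (2014) bounded the error of predicted proportions for binary VC classes, with a logarithmic dependence on the bag size. More recently, Ma et al. (2026) introduced *LLP via moment matching* (LLP-MM), a multi-class objective built from factorial moments of several orders. Their main theorem (Theorem 3.2) bounds the gap between its expected and empirical risks, uniformly over a hypothesis class.

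The only proof of this theorem that we know is theirs, and it has three stages. McDiarmid's inequality compares the largest gap with its mean. Symmetrization bounds that mean by the Rademacher complexity of a loss class. The vector-contraction inequality of Maurer (2016), applied to all the predictions in a bag at once, then removes the loss at the cost of a factor $\sqrt m$.

We show that one argument can do the work of all three. We pick one instance from a bag and add up its predicted class probabilities with random signs. After scaling, we call this sum a *probe*. Replacing the centered loss of a bag by a probe cannot decrease an expected supremum. Making the replacement bag by bag gives a supermartingale whose final value is the generalization gap and whose initial value is at most the desired complexity term, both multiplied by the sample size.

The argument draws on two earlier ideas. Comparing two hypotheses inside one supremum is the method of the contraction proofs of Meir and Zhang (2003) and Maurer (2016), and the latter uses Khintchine's inequality as we do. A potential that joins the observed past to a randomly simulated future comes from online learning, where Rakhlin et al. (2012) also combine such potentials with martingale concentration.

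This paper makes two contributions:

- We give a self-contained proof of the LLP-MM generalization bound. It invokes none of the three general theorems above and introduces no auxiliary function class.
- The same proof gives a bound whose constants do not depend on the bag size, under arbitrary dependence within bags. For every bag size, its leading constant is within a factor of two of the best possible.

## 2 Preliminaries

This section fixes the notation, recalls the LLP-MM objective, and states the two scalar inequalities that we use.

### 2.1 Ordinary Multi-class Classification

Write $\mathcal X$ for the input space, $[q]=\{1,\dots,q\}$ for the classes, and $\Delta^{q-1}$ for the probability simplex in $\mathbb R^q$. A hypothesis class $\mathcal F$ is a nonempty set of maps $f:\mathcal X\to\Delta^{q-1}$, with coordinate classes $\mathcal F_c=\{f_c:f\in\mathcal F\}$. All suprema range over $\mathcal F$. As is customary, we take them to be measurable, which is automatic for countable $\mathcal F$.

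For a distribution $\mu$ on $\mathcal X$, the Rademacher complexity of $\mathcal F_c$ is

$$
\mathfrak R_n(\mathcal F_c)=\mathbb E\sup_f\frac1n\sum_{i=1}^n\sigma_i f_c(X_i),
$$

where the $X_i\sim\mu$ and the uniform signs $\sigma_i$ are all independent. It is nonnegative, since the sum has mean zero for each $f$.

### 2.2 Learning from Label Proportions

An observation $z=(\mathbf B,\boldsymbol\alpha)$ consists of a bag $\mathbf B=(x_1,\dots,x_m)$ and the class proportions $\boldsymbol\alpha$ of its hidden labels. The training data $Z_1,\dots,Z_n$ are independent copies of a random observation $Z$. From now on, $\mu$ is the law of a uniformly chosen instance of the bag in $Z$. For exchangeable bags, this is the common marginal of the coordinates, so $\mathfrak R_n(\mathcal F_c)$ is the quantity used by Ma et al. (2026).

For $r\le m$ and $u_1,\dots,u_m\in\Delta^{q-1}$, let

$$
\mathbf M^{(r)}(u_1,\dots,u_m)=\frac{1}{m(m-1)\cdots(m-r+1)}\sum_{j_1,\dots,j_r\ \text{distinct}}u_{j_1}\otimes\cdots\otimes u_{j_r}. \tag{1}
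$$

Taking $u_j=f(x_j)$ gives the classifier-induced tensor $\widehat{\mathbf M}^{(r)}_f(\mathbf B)$. Taking the one-hot vectors of the hidden labels gives the target $\widehat{\mathbf M}^{(r)}_{\boldsymbol\alpha}$, which depends only on $\boldsymbol\alpha$ because (1) is symmetric in its arguments. Given a maximum order $s\le m$, weights $\lambda_r>0$ and losses $\mathcal L^{(r)}$, the bag loss and the two risks are

$$
h_f(z)=\sum_{r=1}^s\lambda_r\,\mathcal L^{(r)}\big(\widehat{\mathbf M}^{(r)}_{\boldsymbol\alpha},\widehat{\mathbf M}^{(r)}_f(\mathbf B)\big),\qquad
R(f)=\mathbb E\,h_f(Z),\qquad
\widehat R(f)=\frac1n\sum_{i=1}^n h_f(Z_i).
$$

We keep the loss assumptions of Ma et al. (2026) throughout. For every target, $\mathcal L^{(r)}$ takes values in $[0,B_r]$ and is $L_r$-Lipschitz in its second argument for the Frobenius norm. We abbreviate

$$
K=\sum_{r=1}^s\lambda_rL_r\,r,\qquad C=\sum_{r=1}^s\lambda_rB_r,
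$$

so that $0\le h_f\le C$.

### 2.3 Two Scalar Inequalities

Both of the following facts are classical, and Appendix B proves each in a paragraph.

**Lemma 2.1** (Hoeffding, 1963). *If $Y$ takes values in an interval of length $C$, then $\mathbb E\,e^{tY}\le\exp(t\,\mathbb EY+t^2C^2/8)$ for all $t\ge0$.*

**Lemma 2.2** (Khintchine's inequality; Szarek, 1976). *If $\varepsilon$ is uniform on $\{-1,1\}^q$, then $\|a\|_2\le\sqrt2\,\mathbb E|\langle\varepsilon,a\rangle|$ for all $a\in\mathbb R^q$.*

## 3 Methodology

We begin by defining the probe. We then exchange one bag for a probe, extend the exchange to the whole sample, and state the resulting bound. The proofs appear in Appendix A.

### 3.1 Revisiting the Bag Loss: A Single-Instance Perspective

Let $(x_1,\dots,x_m)$ be the bag in $Z$. Draw $J$ uniformly from $[m]$ and $\varepsilon$ uniformly from $\{-1,1\}^q$, independently of each other and of $Z$. The *probe* is the random function on $\mathcal F$ given by

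$$
\psi(f)=2\sqrt2\,K\,\langle\varepsilon,f(x_J)\rangle. \tag{2}
$$

Although it reads only one instance, on average it controls the difference between the bag losses of any two classifiers.

**Lemma 3.1.** *For every fixed value $z$ of $Z$ and all $f,g\in\mathcal F$,*

$$
|h_f(z)-h_g(z)|\le\tfrac12\,\mathbb E_{J,\varepsilon}\,|\psi(f)-\psi(g)|. \tag{3}
$$

### 3.2 Replacing One Bag

The next lemma passes directly from a centered loss to a probe. The function $A$ will hold the contributions of the other bags.

**Lemma 3.2** (Bag replacement). *For every fixed bounded function $A:\mathcal F\to\mathbb R$,*

$$
\mathbb E\sup_f\big\{A(f)+R(f)-h_f(Z)\big\}\le\mathbb E\sup_f\big\{A(f)+\psi(f)\big\}.
$$

The proof assigns half of $A$ to the expected loss and half to the observed loss, and lets each half choose its own classifier. This produces the difference of two classifiers on the *same* bag, which is exactly what (3) controls.

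### 3.3 Replacing All Bags

Let $\psi_1,\dots,\psi_n$ be independent copies of $\psi$, independent of the training data. For $0\le k\le n$, define

$$
v_k(z_1,\dots,z_k)=\mathbb E\sup_f\Big\{\sum_{i\le k}\big(R(f)-h_f(z_i)\big)+\sum_{i>k}\psi_i(f)\Big\}. \tag{4}
$$

At one end, $v_n(Z_1,\dots,Z_n)=n\sup_f\{R(f)-\widehat R(f)\}$. At the other end, the constant $v_0$ involves only randomly signed predictions at $n$ independent instances. Lemma 3.2 says that the sequence joining them is a supermartingale.

### 3.4 Theoretical Analysis

Applying Lemma 2.1 along this sequence gives the main result.

**Theorem 3.3** (Generalization bound). *Under the assumptions of Section 2.2, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\sup_{f\in\mathcal F}\big|R(f)-\widehat R(f)\big|
\le 2\sqrt2\,\Big(\sum_{r=1}^s\lambda_rL_r\,r\Big)\Big(\sum_{c=1}^q\mathfrak R_n(\mathcal F_c)\Big)
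+\Big(\sum_{r=1}^s\lambda_rB_r\Big)\sqrt{\frac{\log(2/\delta)}{2n}}.
$$

Theorem 3.2 of Ma et al. (2026) is this inequality with $2\sqrt{2m}$ in place of $2\sqrt2$, under the additional assumption of exchangeability. Since the complexity term is nonnegative, their theorem follows for all $m$, $q$ and $s$.

## 4 Discussion

### 4.1 Comparison with the Existing Proof

Table 1 lists what the two arguments require. It counts only the steps that the earlier proof actually uses.

**Table 1:** Ingredients of the two proofs.

| | Ma et al. (2026), Appendix E | This paper |
|---|---|---|
| General theorems invoked | McDiarmid, symmetrization, vector contraction | None |
| Scalar inequalities | Lemmas 2.1 and 2.2, inside those theorems | Lemmas 2.1 and 2.2 |
| Inductions over the sample | Two, inside McDiarmid and contraction | One |
| Auxiliary Rademacher complexities | Of the total loss, each order, and each bag position | None |
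| Exchangeability | Assumed | Not assumed |
| Leading constant | $2\sqrt{2m}$ | $2\sqrt2$ |

Both proofs use the Lipschitz estimate (5) below for the moment tensor. It is due to Ma et al., and we rederive it by changing one instance at a time. Its right-hand side is an average over the bag. The earlier proof bounds this average by a Euclidean norm on $\mathbb R^{mq}$ and later sums over the $m$ positions, which costs $\sqrt m$. We read the average as an expectation over $J$, so neither step is needed.

### 4.2 Effect of the Bag Size

Without further assumptions, the leading constant cannot tend to zero as $m$ grows. Take $q=2$, $s=1$, $\lambda_1=1$ and $\mathcal L^{(1)}(a,b)=\|a-b\|_2/\sqrt2$, so that $K=1/\sqrt2$ and $C=1$. Let each bag consist of $m$ copies of a uniform point of $\mathcal X=[n^2]$, let every label be $1$, and let $\mathcal F$ consist of all one-hot classifiers.

The classifier that predicts class $1$ exactly on the observed points has $\widehat R=0$ and $R\ge1-1/n$. On the other hand, $\mathfrak R_n(\mathcal F_c)\le\mathbb E\max(\sigma_1,0)=1/2$ for both classes. Letting $n\to\infty$ shows that, for any $m$, the constant $2\sqrt2$ cannot be replaced by one smaller than $\sqrt2$.

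## 5 Conclusion

We proved the generalization bound for LLP-MM by exchanging bags for probes in one induction. The argument needs only two scalar inequalities, and it removes both the factor $\sqrt m$ and the exchangeability assumption. The result shares two limitations with the original theorem. It controls the bag-level risk rather than the instance-level error, and it requires bounded Lipschitz losses, which excludes unclipped cross-entropy.

## References

R. Busa-Fekete, H. Choi, T. Dick, C. Gentile, and A. Muñoz Medina. Easy learning from label proportions. In *Advances in Neural Information Processing Systems*, 2023.

A. Chen, C. Gentile, H. Kaplan, and T. Koren. Supervised learning with hidden correspondences. arXiv:2612.02241, 2026.

Y. Filmus. Khintchine–Kahane using Fourier analysis. Manuscript.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

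R. Latała and K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. *Studia Mathematica*, 109:101–104, 1994.

T. Ma, W. Wang, Y. Zhang, D.-D. Wu, T. Ishida, G. Niu, and M. Sugiyama. Rethinking learning from label proportions via moment matching. arXiv:2610.21262, 2026.

A. Maurer. A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, pages 3–17, 2016.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

N. Quadrianto, A. J. Smola, T. S. Caetano, and Q. V. Le. Estimating labels from label proportions. *Journal of Machine Learning Research*, 10:2349–2374, 2009.

A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: From value to algorithms. In *Advances in Neural Information Processing Systems*, 2012. Extended version: arXiv:1204.0870.

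M. Sugiyama, H. Bao, T. Ishida, N. Lu, T. Sakai, and G. Niu. *Machine Learning from Weak Supervision*. MIT Press, 2022.

S. J. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 58:197–208, 1976.

F. X. Yu, K. Choromanski, S. Kumar, T. Jebara, and S.-F. Chang. On learning from label proportions. arXiv:1402.5902, 2014.

## A Generalization Analysis

**Proof of Lemma 3.1.** In (1), change a single argument $u_j$ to $u_j'\in\Delta^{q-1}$. Only the tuples containing $j$ are affected, and they form a fraction $r/m$ of all tuples. Each affected term changes by a tensor product of $u_j'-u_j$ with $r-1$ probability vectors, whose Frobenius norm is at most $\|u_j'-u_j\|_2$. Changing the $m$ arguments in turn gives

$$
\big\|\widehat{\mathbf M}^{(r)}_f(\mathbf B)-\widehat{\mathbf M}^{(r)}_g(\mathbf B)\big\|_F\le\frac rm\sum_{j=1}^m\|f(x_j)-g(x_j)\|_2. \tag{5}
$$

Multiply by $\lambda_rL_r$, sum over $r$, and apply Lemma 2.2:

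$$
|h_f(z)-h_g(z)|\le K\,\mathbb E_J\|f(x_J)-g(x_J)\|_2\le\sqrt2K\,\mathbb E_{J,\varepsilon}\big|\langle\varepsilon,f(x_J)-g(x_J)\rangle\big|.
$$

By (2), this is (3). ∎

**Proof of Lemma 3.2.** We have

$$
\begin{aligned}
\mathbb E\sup_f\{A(f)+R(f)-h_f(Z)\}
&\le\sup_g\big\{\tfrac12A(g)+\mathbb E\,h_g(Z)\big\}+\mathbb E\sup_f\big\{\tfrac12A(f)-h_f(Z)\big\}\\
&\le\mathbb E\sup_{f,g}\big\{\tfrac12A(f)+\tfrac12A(g)+h_g(Z)-h_f(Z)\big\}\\
&\le\tfrac12\,\mathbb E\sup_{f,g}\big\{A(f)+A(g)+|\psi(f)-\psi(g)|\big\}\\
&=\tfrac12\,\mathbb E\sup_f\{A(f)+\psi(f)\}+\tfrac12\,\mathbb E\sup_g\{A(g)-\psi(g)\}.
\end{aligned}
$$

The first line splits the supremum. The second uses $\sup\mathbb E\le\mathbb E\sup$. The third uses (3), followed by $\sup\mathbb E_{J,\varepsilon}\le\mathbb E_{J,\varepsilon}\sup$. In the fourth, the absolute value can be dropped because $f$ and $g$ can be interchanged. Finally, $\psi$ and $-\psi$ have the same law, so the last two terms are equal. ∎

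**Proof of Theorem 3.3.** If $C=0$, both risks vanish, so assume $C>0$. Put $V_k=v_k(Z_1,\dots,Z_k)$, with $v_k$ as in (4). Write $\psi_i(f)=2\sqrt2K\sum_c\varepsilon_{ic}f_c(X_i)$, where the $X_i\sim\mu$ and the signs $\varepsilon_{ic}$ are all independent. Taking a separate supremum for each class gives

$$
V_0\le2\sqrt2\,Kn\sum_{c=1}^q\mathfrak R_n(\mathcal F_c). \tag{6}
$$

Now fix $k\ge1$ and condition on $Z_1,\dots,Z_{k-1}$. For each value of $\psi_{k+1},\dots,\psi_n$, apply Lemma 3.2 with

$$
A(f)=\sum_{i<k}\big(R(f)-h_f(Z_i)\big)+\sum_{i>k}\psi_i(f).
$$

Averaging over these probes shows that the conditional mean of $V_k$ is at most $V_{k-1}$.

We finish with the usual bounded-differences calculation (McDiarmid, 1989). Changing $Z_k$ changes the expression inside the supremum in (4) by at most $C$, so conditionally $V_k$ lies in an interval of length $C$. For $t\ge0$, Lemma 2.1 and induction on $k$ give

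$$
\mathbb E\big[e^{tV_k}\mid Z_1,\dots,Z_{k-1}\big]\le e^{tV_{k-1}+t^2C^2/8},
\qquad\text{and hence}\qquad
\mathbb E\,e^{t(V_n-V_0)}\le e^{nt^2C^2/8}.
$$

Set $\tau=C\sqrt{\log(2/\delta)/(2n)}$ and $t=4\tau/C^2$. By Markov's inequality,

$$
\Pr(V_n>V_0+n\tau)\le e^{-2n\tau^2/C^2}=\delta/2.
$$

Since $V_n=n\sup_f\{R(f)-\widehat R(f)\}$, this and (6) give the stated bound for $R-\widehat R$ with probability at least $1-\delta/2$.

The only properties of the losses used here or in Lemma 3.2 are (3) and $0\le h_f\le C$. The functions $C-h_f$ also have both, so the same bound holds for $\widehat R-R$ with probability at least $1-\delta/2$. A union bound completes the proof. ∎

## B Proofs of the Scalar Inequalities

Neither argument is new. The first is the textbook proof. The second is due to Latała and Oleszkiewicz (1994); see also Filmus for its Fourier formulation.

**Proof of Lemma 2.1.** Let $\Lambda(t)=\log\mathbb E\,e^{tY}$, so that $\Lambda(0)=0$ and $\Lambda'(0)=\mathbb EY$. The second derivative $\Lambda''(t)$ is the variance of $Y$ under the law reweighted in proportion to $e^{tY}$. It is at most $C^2/4$, because $Y$ stays within $C/2$ of the midpoint of its interval. Taylor's theorem gives the claim. ∎

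**Proof of Lemma 2.2.** Let $\varphi(\varepsilon)=|\langle\varepsilon,a\rangle|$, and let $\varepsilon^{(c)}$ be $\varepsilon$ with its $c$-th sign reversed. Since $\sum_c\varepsilon^{(c)}=(q-2)\varepsilon$, the triangle inequality gives

$$
\sum_c\varphi(\varepsilon^{(c)})\ge(q-2)\,\varphi(\varepsilon). \tag{7}
$$

Expand $\varphi=\sum_{S\subseteq[q]}b_S\chi_S$ in the orthonormal basis $\chi_S(\varepsilon)=\prod_{c\in S}\varepsilon_c$, which satisfies $\sum_c\chi_S(\varepsilon^{(c)})=(q-2|S|)\chi_S(\varepsilon)$. Multiplying (7) by $\varphi\ge0$ and averaging yields $\sum_S(|S|-1)b_S^2\le0$. As $\varphi$ is even, $b_S=0$ when $|S|=1$, and so $\sum_{S\ne\emptyset}b_S^2\le b_\emptyset^2$. Therefore

$$
\|a\|_2^2=\mathbb E\varphi^2=\sum_Sb_S^2\le2b_\emptyset^2=2(\mathbb E\varphi)^2. \qquad∎
$$
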